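# The limits of competing with the logging policy in offline-to-online learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline-to-online learning in stochastic contextual bandits. A learner receives $m$ records produced by an unknown logging policy, acts for $T$ rounds, and is compared with both the optimal policy and the logging policy. Sentenac, Lee and Szepesvári (2025) proposed this pair of criteria for multi-armed bandits. Their guarantee against the logging policy is of order $m^{-1/2}$ per round, the rate of pessimism. We determine how far such a guarantee can be improved when the log does not reveal the policy. With $K$ actions and a realizable reward class of log-size $d\ge 40\log(Km)$, the minimax regret against an arbitrary logging policy is, up to universal constants,
$$\min\Big\{T,\ \frac{Td}{m\log(e+T/m)},\ \sqrt{KTd}\Big\}.$$
The rate of pessimism can therefore be squared, and online interaction improves it only logarithmically until the horizon is quadratic in $m$. For every allowance $B$ above this floor, the best regret against the optimal policy is of order $\min\{T,\sqrt{KTd}+KTd/B\}$. Together, the two results describe all achievable pairs of regrets.

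## 1 Introduction

A new decision system usually replaces an old one and inherits its records. It should eventually find the best policy, and in the meantime it should not do much worse than its predecessor. The first goal is usually pursued by optimism and the second by pessimism.

Sentenac et al. (2025) study both goals across all horizons in multi-armed bandits. Their algorithm OtO alternates between UCB and LCB under an exploration budget with parameter $\alpha$. For a known horizon, its regret against the logging policy is at most $T(1+\alpha)\beta$. Here $\beta$ is the per-round guarantee of LCB, which decays as $m^{-1/2}$. Its regret against the best arm exceeds the bound for UCB by about $K/(\alpha\beta)$. They name contextual bandits as a next step.

Contexts change the nature of the problem. Without them, the counts in the log reveal the logging policy, so a learner can match it by copying it. With them, the learner may never see the same context twice, and the logging policy may be too complicated to estimate. How much must then be lost to it? Is the rate of pessimism the right target? At what horizon does online experience replace the log?

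We answer these questions up to universal constants. The mean reward is assumed to lie in a known finite class, and nothing is assumed about the logging policy. The analogue of $\beta$ in this model is $\sqrt{d/m}$.

Our first contribution is an algorithm that replaces $\beta$ by $\beta^2/\log(e+T/m)$. It maximizes a mean plus a multiple of a variance, and the multiple is negative for short horizons and positive for long ones.

Our second contribution is a pair of matching lower bounds. The first shows that this rate cannot be improved until the horizon is so long that the log can be ignored. That happens at $T\approx Km^2/d$, far later than the horizon $Km$ at which the usual offline and online guarantees cross. The second shows that an additive cost of the form found for OtO is necessary in this model.

## 2 Related Works

**Offline Learning**: Cheng et al. (2022) use pessimism to compete with the logging policy under function approximation, at a rate no faster than $m^{-1/2}$. Sentenac et al. (2025) show that both UCB and LCB can lose this much at $T=1$. Rashidinejad et al. (2021) obtain rates of order $1/m$ in tabular problems when the log is close to expert data.

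The closest offline result is that of Joshi et al. (2025), whose method is related to that of Syed and Schapire (2007). Without observing rewards, they compete with a demonstrator of suboptimality $\Delta_0$ at the rate $\sqrt{\Delta_0d/m}+d/m$. We borrow from these two works the idea of giving more weight to reward functions under which the demonstrator beats the learner. Zhang (2022) also combines a linear tilt with squared-loss weights. The new ingredients here are the variance-adjusted action rule and the interleaving with online data. They remove the term in $\Delta_0$ and give the logarithmic gain.

**Offline-to-Online**: Chandak, Kitamura and Tan (2026) extend OtO to linear bandits, again with a guarantee of order $m^{-1/2}$ per round against the offline reference. Shivaswamy and Joachims (2012) and Chandak, Tkachuk, Tan and Szepesvári (2026) study how offline data reduces regret against the optimum.

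**Known Baselines and Lower Bounds**: Lattimore (2015) proved that regret $B$ against one arm forces regret of order $KT/B$ against another. Related trade-offs hold for conservative bandits (Wu et al., 2016), nested policy classes (Marinov and Zimmert, 2021) and randomized comparators (Müller et al., 2025). Our Theorem 3 is of this kind, and our Algorithm 2 follows the budgeting idea of conservative bandits. The floor in Theorem 2 has no counterpart when the baseline is known and can be played.

Without a log, SquareCB has regret $O(\sqrt{KTd})$ (Foster and Rakhlin, 2020), and Agarwal et al. (2012) prove a lower bound of order $\sqrt{KTd/\log K}$. Chase, Ito and Mehalel (2025) close the corresponding gap for non-stochastic bandits with expert advice. Like them, we hide one good expert among random ones. We analyze this construction with truncated likelihood ratios, a standard tool in detection problems.

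## 3 Setting and Notation

There are $K\ge2$ actions, labelled $0,\dots,K-1$, and a finite context set $\mathcal X$ of any size. The learner knows a class $\mathcal F$ of at most $F$ functions from context–action pairs to $[0,1]$. Contexts are drawn independently from an unknown distribution $\mathcal D$. Rewards lie in $[0,1]$ and have mean $f^*(x,a)$ for an unknown $f^*\in\mathcal F$.

A policy $\pi$ maps contexts to distributions over actions, and $\mu(\pi)$ denotes its mean reward. The log consists of $m\ge1$ independent records $(x,a,r)$, with $x\sim\mathcal D$ and $a\sim\pi_0(x)$. The logging policy $\pi_0$ is unknown and arbitrary. Let $\mu^*=\max_\pi\mu(\pi)$, $\mu_0=\mu(\pi_0)$ and $\Delta_0=\mu^*-\mu_0$.

In round $t=1,\dots,T$, the learner selects a policy $\pi_t$, observes $x_t$, plays $A_t\sim\pi_t(x_t)$ and receives $r_t$. The two regrets are
$$R(t)=\sum_{s\le t}\big(\mu^*-\mu(\pi_s)\big),\qquad R^{\log}(t)=\sum_{s\le t}\big(\mu_0-\mu(\pi_s)\big)=R(t)-t\Delta_0.$$
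For an algorithm $\mathcal A$, let $\mathcal R_{\mathcal A}(T)$ and $\mathcal R^{\log}_{\mathcal A}(T)$ be the suprema of $\mathbb E R(T)$ and $\mathbb E R^{\log}(T)$ over all classes and instances with the given $K,F,m$.

We write
$$d=\log F,\qquad L=\log(e+T/m),\qquad S=\sqrt{KTd},\qquad \Psi=\min\Big\{T,\frac{Td}{mL},S\Big\}.$$
Theorems 1–3 assume that the class is allowed to be polynomially large:
$$d\ge40\log(Km).\tag{1}$$
We will use the following consequence of (1):
$$\text{if }\Psi=\frac{Td}{mL},\quad\text{then}\quad \frac S\Psi\le3m\sqrt{K/d}\quad\text{and}\quad L\le d.\tag{2}$$
Indeed, $L\le3T^{1/4}$ gives $1\le S/\Psi\le3m\sqrt{K/d}\,T^{-1/4}$. Hence $T\le(3Km)^4$, so $e+T\le F$.

The next lemma is known. The appendix proves it with the stated constant.

**Lemma 1** (Foster and Rakhlin, 2020). *For any given horizon $N$, SquareCB satisfies $\mathbb ER(N)\le7\sqrt{KNd}$ without using the log.*

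## 4 The Replay Algorithm

The algorithm keeps a distribution $w$ over $\mathcal F$. Let $\bar f_w(x,a)$ and $V_w(x,a)$ be the mean and variance of $f(x,a)$ for $f\sim w$. The current policy is
$$b_w(x)\in\arg\max_a\big\{\bar f_w(x,a)+\kappa V_w(x,a)\big\},\qquad \kappa=\frac{n-1}{4L},\qquad n=\frac{2T}m.$$
This rule is pessimistic for $T<m/2$ and optimistic for $T>m/2$.

Logged records are replayed at random times between online rounds. Each replay favours the functions under which the logged action is better than the action of $b_w$. If the logging policy really is better than $b_w$, this favours $f^*$. Since the weight of $f^*$ can grow by at most a factor $F$, the regret is limited.

The difficulty is that normalizing the weights can cancel this gain. The loss from normalization depends on the variance at two actions. The logged reward compensates for the variance at the logged action. The online rewards, $n$ per replay on average, compensate for the variance at the learner's action. The coefficient $\kappa$ divides the loss between the two actions in exactly this proportion.

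**Algorithm 1: Replay.** Start with $w$ uniform and all records unread. Until $T$ online rounds have been played, toss an independent coin and take one of the following steps.

1. *Replay step, with probability $q=1/(n+1)$.* Read the next record $(x,a,r)$ and update
$$w(f)\ \propto\ w(f)\exp\Big(\tfrac{L}{16}\big[f(x,a)-f(x,b_w(x))\big]-\tfrac1{16}\big(f(x,a)-r\big)^2\Big).$$
If this was the last record, begin a new *pass*: reset $w$ to uniform and mark all records unread.
2. *Online step, with probability $1-q$.* Observe $x$, play $a=b_w(x)$, receive $r$ and update
$$w(f)\ \propto\ w(f)\exp\Big(-\tfrac1{16}\big(f(x,a)-r\big)^2\Big).$$

**Proposition 1** (Regret of Replay against the logging policy). *For every finite class, every instance and every fixed $t\le T$,*
$$\mathbb ER^{\log}(t)\le48\,\frac{Td}{mL}.$$
*If $\tau\le T$ is a stopping time of the online observations, possibly using independent side information, then*
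$$\mathbb ER^{\log}(\tau)\le32\,\frac{Td}{mL}+\frac Tm+\frac12.$$

These bounds do not involve the number of actions or the quality of $\pi_0$. To compete with the optimal policy as well, we add a test that abandons Replay when it falls far short of the optimum.

**Algorithm 2: Monitored Replay, with allowance $B\ge\Psi$.** If $B\ge S$, run SquareCB. Otherwise, if $B\le Kd$, run Replay. In the remaining case, put $N_0=\lceil B^2/(Kd)\rceil$ and $\Gamma=S^2/B$, and run three phases.

1. Run SquareCB for $N_0$ rounds. Let $\hat\mu$ be the average reward.
2. Run Replay, tuned for horizon $T$, until the sum of $\hat\mu-r_s$ over this phase exceeds $3\Gamma$ or time runs out.
3. Run a fresh copy of SquareCB, tuned for the number of rounds that remain.

**Theorem 1** (Upper bounds). *Assume (1). For every $B\ge\Psi$, Algorithm 2 satisfies*
$$\mathcal R^{\log}(T)\le305\,B,\qquad \mathcal R(T)\le29\min\Big\{T,\ \sqrt{KTd}+\frac{KTd}B\Big\}.$$

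*Sketch of Proof*: The test limits the regret against the optimum. If $\Delta_0$ is small, Phase 3 is rarely reached. If $\Delta_0$ is large, SquareCB soon overtakes the logging policy. The product of the two resulting bounds is $O(B)$ for every $\Delta_0$. Details are in Sections 6.1 and 6.2. $\square$

**Remark 1.** Regret $O(\Psi)$ against the logging policy can be achieved without knowing $T$. Use epochs of lengths $1,2,4,\dots$, and in each run whichever of Replay and SquareCB has the smaller bound. Any fixed prefix of an epoch of length $t$ costs at most $48\Psi(t)$ in expectation. Since $\Psi$ is increasing and $\Psi(2t)\ge1.18\,\Psi(t)$, the total is $O(\Psi(T))$.

## 5 Lower Bounds

Table 1 summarizes the results for $m\ge d$. Here $T^\star$ is the horizon at which $Td/(mL)=S$. It is of order $(Km^2/d)\log^2(e+Km/d)$.

| | $T\le m$ | $m\le T\le T^\star$ | $T\ge T^\star$ |
|---|---|---|---|
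| Earlier bound on $\mathcal R^{\log}$ | $T\sqrt{d/m}$ | $\min\{T\sqrt{d/m},\sqrt{KTd}\}$ | $\sqrt{KTd}$ |
| Smallest possible $\mathcal R^{\log}$ | $Td/m$ | $Td/(mL)$ | $\sqrt{KTd}$ |
| Smallest $\mathcal R$ at that level of $\mathcal R^{\log}$ | $T$ | $\min\{T,KmL\}$ | $\sqrt{KTd}$ |

*Table 1: Worst-case regrets as the horizon grows. The first row is the better of the guarantees of Joshi et al. (2025) and SquareCB. The other two rows are tight up to universal constants.*

**Theorem 2** (Lower bound on the regret against the logging policy). *Assume (1). Every algorithm $\mathcal A$ satisfies*
$$\mathcal R^{\log}_{\mathcal A}(T)\ge\frac1{1152}\min\Big\{T,\ \frac{Td}{m\log(e+T/m)},\ \sqrt{KTd}\Big\}.$$
*This holds even if $\mathcal D$ is known and the logging policy is deterministic and optimal.*

*Sketch of Proof*: The logging policy usually plays a default action and rarely deviates to a better one. The log contains too few deviations to identify the rule behind them. Until the rule is identified, the learner cannot find the good deviations much more often than by guessing. Details are in Sections 6.3 and 6.4. $\square$

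**Theorem 3** (Lower bound on the trade-off). *Assume (1). There is a universal constant $c>0$ such that every algorithm $\mathcal A$ satisfies*
$$\mathcal R_{\mathcal A}(T)\ge c\,\min\Big\{T,\ \sqrt{KTd}+\frac{KTd}{\mathcal R^{\log}_{\mathcal A}(T)}\Big\}.$$

*Sketch of Proof*: We use the same construction with a logging policy that never deviates. A learner with a small allowance cannot explore enough to detect whether good deviations exist. Details are in Section 6.5. $\square$

To compare with OtO, write the allowance as $B=T\alpha\beta$. The cost $KTd/B$ becomes $Kd/(\alpha\beta)$, which has the form of the additive term for OtO, and Theorem 3 shows that it is necessary. The guarantee $T(1+\alpha)\beta$, however, never falls below $T\beta$. Theorems 1 and 2 show that for $m\ge d$ and $T\le T^\star$ the true floor is $T\beta^2/L$, where $\beta=\sqrt{d/m}$.

## 6 Proofs of the Main Theorems

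### 6.1 Proof of Proposition 1

Let $\eta=L/16$. Fix $w$ and a context $x$, drop both from the notation, and write $b=b_w(x)$.

**The normalizing constants.** For an action $a$ and a reward $r$, put
$$\ell_f=(f(a)-r)^2-(\bar f(a)-r)^2.$$
Using $\ell_f$ in place of the squared loss leaves both updates unchanged. We have $|\ell_f|\le1$, $\mathbb E_w\ell_f=V(a)$ and $\mathbb E_w\ell_f^2\le4V(a)$. Since $e^y\le1+y+y^2$ for $y\le1$,
$$\mathbb E_we^{-\ell_f/8}\le e^{-V(a)/16},\qquad\text{and hence}\qquad\mathbb E_we^{-\ell_f/16}\le e^{-V(a)/32}.\tag{3}$$

Next let $Y_f=f(a)-f(b)-\bar f(a)+\bar f(b)$. Then $\mathbb E_wY_f=0$, $Y_f\le2$ and $\mathbb E_wY_f^2\le2V(a)+2V(b)$. The function $(e^y-1-y)/y^2$ is increasing, $2\eta Y_f\le L$, and $e^L-1-L\le n+1$. Therefore
$$\mathbb E_we^{2\eta Y_f}\le1+\frac{n+1}{64}\mathbb E_wY_f^2\le\exp\Big(\frac{n+1}{32}\big(V(a)+V(b)\big)\Big).$$
Combining this with (3) by the Cauchy–Schwarz inequality gives
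$$\log\mathbb E_we^{\eta(f(a)-f(b))-\ell_f/16}\le\eta\big(\bar f(a)-\bar f(b)\big)+\frac{n-1}{64}V(a)+\frac{n+1}{64}V(b).$$
The choice of $b$ ensures $\bar f(a)-\bar f(b)\le\kappa(V(b)-V(a))$, and $\eta\kappa=(n-1)/64$. So for every $a$ and $r$,
$$\log\mathbb E_we^{\eta(f(a)-f(b))-\ell_f/16}\le\frac n{32}V(b).\tag{4}$$

**One pass.** Let $\Phi=\log w(f^*)$, evaluated before any reset. By (4), a replay step increases $\Phi$ by at least
$$\eta\big(f^*(a)-f^*(b)\big)-\frac{\ell_{f^*}}{16}-\frac n{32}V(b).$$
By (3), an online step increases it by at least $-\ell_{f^*}/16+V(b)/32$. In both cases, given the context and the action, $\ell_{f^*}$ has mean $-(f^*-\bar f)^2\le0$.

During the first pass, the next unread record is independent of the past. The context therefore has law $\mathcal D$ in both kinds of step. Since $qn=1-q$, the terms in $V(b)$ cancel in expectation, and
$$\mathbb E[\text{increase of }\Phi\mid\text{past}]\ge q\eta\big(\mu_0-\mu(b_w)\big).$$
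The same step increases $R^{\log}$ by $qn(\mu_0-\mu(b_w))$ in conditional expectation. Hence $R^{\log}-(n/\eta)\Phi$ is a supermartingale during the first pass.

A pass has at most $m+T$ steps, and $\Phi$ is initially at least $-d$ and never exceeds $0$. By optional stopping, the expected regret of the first pass up to any stopping time is at most
$$\frac{nd}\eta=32\,\frac{Td}{mL}.\tag{5}$$

**Fixed $t$.** The round at which a pass begins depends only on earlier coin tosses, which are independent of the log. Conditioned on those tosses alone, the pass is distributed as a first pass with a fixed number of rounds left, so (5) applies to it. The expected number of replay steps is $T/n=m/2$. The expected number of passes is thus at most $3/2$, which gives the first claim.

**Stopping times.** Apply (5) to the first pass and charge $1$ for every later round. In the infinite sequence of tosses, let $G$ count the online steps before the $m$-th replay. It is a sum of $m$ independent geometric variables, with $\mathbb EG=2T$ and $\operatorname{Var}G=2T(n+1)$. The expected charge is at most
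$$\mathbb E(T-G)_+\le\frac{\mathbb E(2T-G)^2}{4T}=\frac Tm+\frac12.\qquad\square$$

### 6.2 Proof of Theorem 1

Both regrets are always at most $T$. If $B\ge S$, Lemma 1 gives the result. If $B<S$ and $B\le Kd$, the claimed bound on $\mathcal R$ is trivial, and Proposition 1 gives $\mathcal R^{\log}\le48\Psi$.

Suppose now that $Kd<B<S$. Then $S<T$, so $\Psi=Td/(mL)$ and (2) applies. Also $B<S<\Gamma$ and $N_0\le\min\{T,2B^2/(Kd)\}$. By Lemma 1, Phase 1 costs at most $10B$ under either criterion.

Let $\tau$ be the length of Phase 2, and let $R_2\ge0$ be its regret against the optimum. Let $\Xi$ be the sum of $\mu(\pi_s)-r_s$ over this phase. It is a stopped martingale, with $\mathbb E\Xi=0$ and $\mathbb E|\Xi|\le\sqrt T/2$. The monitored sum equals
$$\tau(\hat\mu-\mu^*)+R_2+\Xi.\tag{6}$$

**Regret against the optimum.** Lemma 1 and the same martingale bound for Phase 1 give
$$\mathbb E(\mu^*-\hat\mu)_+\le\frac{7\sqrt{KN_0d}+\sqrt{N_0}/2}{N_0}\le\frac{8Kd}B=\frac{8\Gamma}T.$$
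The sum (6) is at most $3\Gamma+1$, so $\mathbb ER_2\le12\Gamma$. Phase 3 costs at most $7S$. The total is at most $10B+12\Gamma+7S\le29\Gamma$.

**Regret against the logging policy.** By (2), $T/m\le\Psi\le B$. Phase 1 does not use the log, so Proposition 1 bounds the cost of Phase 2 by $34B$. It follows that $\mathbb ER_2\le34B+T\Delta_0$.

Phase 3 is reached only if one of the three terms in (6) exceeds $\Gamma$. By the Azuma–Hoeffding inequality, $\mathbb P(\hat\mu-\mu^*>\Gamma/T)\le e^{-2Kd}\le1/F$. Markov's inequality for the other two terms gives
$$\mathbb P(\text{Phase 3 is reached})\le\frac{T\Delta_0}\Gamma+\Big(\frac{34B+\sqrt T/2}\Gamma+\frac1F\Big).\tag{7}$$
If Phase 3 starts with $T'$ rounds left, its conditional expected cost is at most
$$7\sqrt{KT'd}-T'\Delta_0\le\min\Big\{\frac{49Kd}{4\Delta_0},\ 7S\Big\}.$$
Use the first bound for the first term of (7), and the second bound for the rest. We have $S^2=B\Gamma$, and $S/F\le B$ by (2). The expected cost of Phase 3 is therefore at most $(12.25+238+3.5+7)B\le261B$. The three phases together cost at most $305B$. $\square$

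### 6.3 The hard instances

Fix an integer $1\le k\le K-1$ and positive numbers $\theta,\Delta\le1/4$ and $\rho$, with $\rho\le k\theta\le1$. Let $M=F-1$. Let $\nu$ put mass $\theta$ on each of $1,\dots,k$ and the remaining mass on $0$.

With probability $\rho/(k\theta)$, the context is a vector $(z_1,\dots,z_M)$ of independent draws from $\nu$. Otherwise it is a special blank symbol, for which we set every $z_j=0$. Thus $\mathbb P(z_j\ne0)=\rho$. A pair $(x,a)$ is a *probe* if $x$ is not blank and $1\le a\le k$.

Rewards are Bernoulli, and the class is $\{f_0,\dots,f_M\}$. Action $0$ has mean $1/2$ under every function. For $a\ge1$ and $j\ge1$,
$$f_j(x,a)=\tfrac12-\Delta+2\Delta\mathbf 1\{a=z_j\},\qquad f_0(x,a)=\tfrac12-\Delta+2\Delta\theta\,\mathbf 1\{(x,a)\text{ is a probe}\}.$$
Under $f_j$, the optimal action is $z_j$, and every other action loses at least $\Delta$. Under $f_0$, action $0$ is optimal, and every other action loses at least $\Delta/2$.

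We use two logging policies. Under $f_j$, the *expert* logger plays $z_j$. The *idle* logger always plays $0$.

Fix a learner and one of the two loggers. Let $P_j$ be the law of the log and the online history under $f_j$. Let $P$ be the joint law when the index $J$ is uniform on $\{1,\dots,M\}$. Define a reference law $Q$, in which online rewards follow $f_0$ and the log is generated as follows.

- For the idle logger, the log has the same law as under each $P_j$. In this case $Q$ is itself a valid instance.
- For the expert logger, the logged action is $0$ on blank contexts and an independent draw from $\nu$ otherwise. Its reward has mean $\frac12+\Delta\mathbf 1\{a\ne0\}$.

Let $\Lambda_t(j)$ be the likelihood ratio of $P_j$ to $Q$ for the log and the first $t$ rounds. For the idle logger, $\Lambda_0(j)=1$, and we set $I_0=0$. For the expert logger, the entropy of $\nu$ is at most $k\theta\log(e/\theta)$, so
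$$\mathbb E_{P_j}\log\Lambda_0(j)\le I_0:=m\rho\log(e/\theta).$$

Let $\sigma_j$ be the first $t\ge0$ with $\Lambda_t(j)>\sqrt F$, or infinity if there is none. Define
$$p=P(\sigma_J\le T),$$
$$N=\sum_{t=1}^TP(\sigma_J\ge t,\ (x_t,A_t)\text{ is a probe}),\qquad H=\sum_{t=1}^TP(\sigma_J\ge t,\ A_t=z_{t,J}\ne0).$$
So $N$ counts the probes made before the evidence for $J$ becomes large, and $H$ counts the successful ones. Finally, let $\varepsilon=\sqrt2F^{-1/4}$. Assumption (1) implies
$$d\ge24,\qquad\varepsilon\le\frac1{180(Km)^2}.\tag{8}$$

**Lemma 2.** *For every learner:*

*(a) $H\le\theta N+T\varepsilon$.*

*(b) $p\le\frac2d\big(I_0+44\Delta^2\theta N+22\Delta^2T\varepsilon+1\big)$.*

*(c) For the idle logger and any event $E$ determined by the history, $P(E)\le Q(E)+p+5\Delta\sqrt T\varepsilon$.*

*Proof*: Fix a round $t$, and put
$$W_j=\frac{\Lambda_{t-1}(j)\mathbf 1\{\sigma_j\ge t\}}M,\qquad W=\sum_jW_j.$$
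These variables are determined before round $t$, and they satisfy $W_j\le\sqrt F/M\le\varepsilon^2$ and $\mathbb E_QW\le1$.

For $1\le a\le k$ and a non-blank context, let $U_a=\sum_jW_j(\mathbf 1\{z_{t,j}=a\}-\theta)$. Set $U_a=0$ in all other cases. The coordinates of a non-blank context are independent of each other and of the past. Hence
$$\mathbb E_QU_{A_t}^2\le\mathbb E_Q\sum_aU_a^2\le\rho\,\mathbb E_Q\sum_jW_j^2\le\varepsilon^2.\tag{9}$$

(a) Given the past, $(x_t,A_t)$ has the same law under $P_j$ and under $Q$. The $t$-th term of $N$ is therefore $\mathbb E_Q[W\mathbf 1\{\text{probe}\}]$, and the $t$-th term of $H$ is $\mathbb E_Q[(\theta W+U_{A_t})\mathbf 1\{\text{probe}\}]$. Apply (9) and sum over $t$.

(b) The functions $f_j$ and $f_0$ differ only on probes, where $f_0(1-f_0)\ge3/16$. On a probe, the Kullback–Leibler divergence between the two reward laws is at most
$$\frac{(f_j-f_0)^2}{f_0(1-f_0)}\le22\Delta^2\big(\mathbf 1\{A_t=z_{t,j}\}+\theta^2\big).$$
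Summing over the rounds $t\le\sigma_J\wedge T$ gives
$$\mathbb E_P\log\Lambda_{\sigma_J\wedge T}(J)\le I_0+22\Delta^2(H+\theta^2N).$$
The negative part of this logarithm has mean at most $1$, because $y\log(1/y)\le1$. On $\{\sigma_J\le T\}$ the logarithm exceeds $d/2$. Markov's inequality and (a) give the claim.

(c) The process $Z_t=M^{-1}\sum_j\Lambda_{t\wedge\sigma_j}(j)$ is a $Q$-martingale with $Z_0=1$. With $f_0$ evaluated at $(x_t,A_t)$, its increment is
$$Z_t-Z_{t-1}=2\Delta\,U_{A_t}\frac{r_t-f_0}{f_0(1-f_0)}.$$
By (9), $\mathbb E_Q(Z_T-1)^2\le22\Delta^2T\varepsilon^2$. The claim follows from
$$P(E,\ \sigma_J>T)\le\mathbb E_Q[Z_T\mathbf 1_E]\le Q(E)+\mathbb E_Q|Z_T-1|.\qquad\square$$

**Lemma 3.** *If $\varepsilon\le\theta\rho$ and $I_0+44\Delta^2\theta\rho T\le d/6$, then every learner has $\mathbb E_PR(T)\ge\Delta\rho T/8$.*

*Proof*: Call round $t$ a mistake if $A_t\ne z_{t,J}$, and let $X$ be the expected number of mistakes. The expected regret is at least $\Delta X$. Suppose that $X\le\rho T/8$.

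Every probe is either successful or a mistake, so $N\le X+H$. By Lemma 2(a), $H\le\theta N+\theta\rho T$. Since $\theta\le1/4$, these inequalities give $N\le\rho T/2$ and $H\le3\rho T/8$. Lemma 2(b) and (8) then give $p\le1/3+2/d<1/2$.

On the other hand, every round with $z_{t,J}\ne0$ is either a successful probe or a mistake. Hence
$$\rho T(1-p)\le\sum_tP(\sigma_J\ge t,\ z_{t,J}\ne0)\le X+H\le\rho T/2.$$
This gives $p\ge1/2$, a contradiction. $\square$

### 6.4 Proof of Theorem 2

We use the expert logger. It is optimal, so $R^{\log}=R$, and it remains to choose the parameters in Lemma 3. Put
$$\psi=\Psi/T,\qquad y=\min\{T/m,Km\},\qquad L'=\log(e+y),\qquad \rho_0=\min\Big\{1,\frac d{mL'}\Big\}.$$
Since $L'\le\min\{L,d\}$, we have $\rho_0\ge\max\{\psi,1/m\}$.

Let $h_0=T\psi^2/(d\rho_0)$. From $\psi\le\rho_0$ and $\psi\le d/m$ we get $h_0\le T/m$. From $T\psi^2\le Kd$ we get $h_0\le K/\rho_0\le Km$. Thus $h_0\le y$. Now set
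$$h=\lceil h_0\rceil+3,\qquad\theta=\frac1h,\qquad k=\min\{K-1,h\},\qquad\rho=\frac{\rho_0}{36},\qquad\Delta=\frac\psi{4\rho_0}.$$
Then $\theta,\Delta\le1/4$ and $k\theta\le1$. Also $\rho h\le h$ and $\rho h\le(K+4)/36\le K-1$, so $\rho\le k\theta$. The parameters are therefore admissible.

We check the conditions of Lemma 3. First, $h\le3Km$, so $\theta\rho\ge1/(108Km^2)\ge\varepsilon$ by (8). Second, $h\le y+4$ gives $\log(eh)\le3L'$, so
$$I_0\le3m\rho L'\le\frac d{12},\qquad44\Delta^2\theta\rho T=\frac{44}{576}\cdot\frac{h_0}h\,d\le\frac d{12}.$$
Lemma 3 gives $\mathbb E_PR^{\log}(T)\ge\Delta\rho T/8=\Psi/1152$. At least one of the $M$ instances has expected regret this large. $\square$

### 6.5 Proof of Theorem 3

We use the idle logger with $k=K-1$, $\theta=1/(4k)$ and $\rho=1/4$. There are no blank contexts, $\theta\le1/(2K)$, and $\varepsilon\le\theta\rho$.

With $\Delta=\frac18\min\{1,\sqrt{Kd/T}\}$, Lemma 3 applies and gives
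$$\mathcal R_{\mathcal A}(T)\ge\min\{T,S\}/256.\tag{10}$$

Let $B_0=\mathcal R^{\log}_{\mathcal A}(T)$ and $B=\max\{1152B_0,Kd\}$. Theorem 2 gives $B\ge\Psi$. Since $S^2/B=\min\{T,S^2/(1152B_0)\}$, it remains to prove a lower bound of order $S^2/B$. If $B\ge S/8$, this follows from (10).

Suppose that $B<S/8$. Then $T>64Kd$ and $\Psi=Td/(mL)$. Choose
$$\Delta=\frac{Kd}{24B},\qquad N_0=\Big\lceil\frac{B^2}{Kd}\Big\rceil\le\frac{2B^2}{Kd}\le\frac T{32}.$$
By (2), $\Delta^2T=Kd(S/B)^2/576\le(Km)^2$.

Let $E$ be the event that $\mathcal A$ makes at least $N_0$ probes. Under $Q$, the idle logger is optimal and each probe loses at least $\Delta/2$. Hence
$$Q(E)\le\frac{2B_0}{\Delta N_0}\le\frac{48B_0}B\le\frac1{24}.$$

Now apply Lemma 2 to the learner that follows $\mathcal A$ through its $N_0$-th probe and then always plays $0$. This modification does not change the probability of $E$ under any of the laws, and it ensures $N\le N_0$. By the choice of parameters and (8),
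$$44\Delta^2\theta N_0\le\frac d{12},\qquad22\Delta^2T\varepsilon\le1,\qquad5\Delta\sqrt T\varepsilon\le\frac1{24}.$$
Part (b) gives $p\le1/3$, and part (c) then gives $P(E)\le1/2$.

The number of rounds with $z_{t,J}\ne0$ is binomial with parameters $T$ and $1/4$. By Chebyshev's inequality, it is below $T/8$ with probability at most $12/T\le1/4$. So with probability at least $1/4$, the algorithm $\mathcal A$ makes at least $T/8-N_0\ge T/16$ mistakes. Therefore
$$\mathcal R_{\mathcal A}(T)\ge\frac{\Delta T}{64}=\frac{S^2}{1536B}.$$
Together with (10), this proves the theorem. $\square$

## 7 Conclusions

We determined, up to universal constants, which pairs of regrets are achievable in offline-to-online contextual bandits with an unknown logging policy. The loss to that policy can be made quadratically smaller than pessimism suggests, but it has a floor. Online interaction lowers the per-round floor only logarithmically until the horizon is quadratic in the size of the log.

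The results concern expected regret and the worst case over finite classes of a given size, so particular classes may be easier. Replay enumerates the class, and Algorithm 2 needs the horizon. It remains open whether the floor can be reached efficiently with a regression oracle, and what replaces it in Markov decision processes.

## Appendix: Omitted Proofs

**Proof of Lemma 1.** We follow Foster and Rakhlin (2020), who use the sampling rule of Abe and Long (1999). Start from uniform weights and update them as in the online step of Replay. Fix $\gamma>0$. At the current context, play $a$ with probability
$$\pi(a)=\frac1{\gamma(\lambda-\bar f(a))},$$
where $\lambda>\max_a\bar f(a)$ makes these probabilities sum to one.

Let $a^*$ be an optimal action and let $u=f^*-\bar f$. Then
$$\bar f(a^*)-\mathbb E_\pi\bar f=\frac K\gamma-\frac1{\gamma\pi(a^*)},$$
$$u(a^*)\le\frac1{\gamma\pi(a^*)}+\frac\gamma4\mathbb E_\pi u^2,\qquad-\mathbb E_\pi u\le\frac1\gamma+\frac\gamma4\mathbb E_\pi u^2.$$
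Adding the three relations bounds the regret at this context by $(K+1)/\gamma+(\gamma/2)\mathbb E_\pi u^2$.

By (3), $\log w(f^*)$ increases by at least $\mathbb E_\pi u^2/16$ in conditional expectation. The expected sum of $\mathbb E_\pi u^2$ over all rounds is therefore at most $16d$, and
$$\mathbb ER(N)\le\frac{(K+1)N}\gamma+8\gamma d.$$
Optimizing over $\gamma$ gives $2\sqrt{8(K+1)Nd}\le7\sqrt{KNd}$. $\square$
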